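# Rounds, Bits and Accuracy of Distributed Sparse Learning by Network-Wide Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DiHaT algorithm estimates a sparse vector from the network average of the nodes' data, and its analysis assumes that averaging removes the noise. This paper determines how much noise averaging can remove. Each of $N$ nodes holds $l$ Gaussian measurements, with noise variance $\sigma^2$, of an $s$-sparse vector in $\mathbb R^m$. The input covariance is unknown, row-sparse and close to the identity. In each of $r$ rounds, the nodes form arbitrary $B$-bit messages and learn only their sum. Data may be reused across rounds. For fixed $r<s\le m/2$, we show that the minimax mean-square deviation is

$$\frac{\sigma^2s}{l}\left(\frac1N+\frac1{Q^{r}}\right),\qquad Q=l+\frac Bm+\frac{NlB}{m^2},$$

up to a factor $(Nlm)^{o(1)}$. The lower bound holds for all $l$ and $B$. A greedy algorithm attains it once $l$ and $B$ exceed $s$ and $m$ by logarithmic factors. In particular, if $Nl\le m\le l^{O(1)}$ and messages are no longer than a sensing matrix, centralized accuracy takes about $\log N/\log l$ rounds, provided $s$ exceeds that number. A fusion center that sees the individual messages needs only one round.

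**Index Terms:** Distributed learning, sparse regression, consensus averaging, round complexity, minimax lower bounds.

## I. Introduction

Averaging is the basic operation of a network without a fusion center. Chouvardas, Mileounis, Kalouptsidis and Theodoridis [1] build two greedy sparse estimators on it. The batch scheme, DiHaT, averages sensing matrices and measurement vectors. The adaptive scheme, GreeDi–LMS, combines $m\times m$ autocorrelation matrices. The convergence theorem for DiHaT concerns the limiting averaged data and assumes that their noise is negligible for large $N$. The remarks in [1] also discuss shorter messages, and Zaki et al. [2] later found in simulations that exchanging the matrices brings little benefit.

We ask what the best possible choice of averaged quantities would achieve, and how much is gained by averaging again after seeing the result.

Several upper bounds are known. One average of debiased Lasso estimates attains the centralized rate when $N\lesssim l/(s^2\log m)$ [3]. Gradient averaging with a local preconditioner removes this restriction at the price of logarithmically many rounds [4], [5]. The lower bounds known to us do not show that these rounds are needed:

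- Braverman et al. [6] bound the total number of bits. Their bound gives no obstruction once each node may send a vector of length $m$.
- Arjevani and Shamir [7] bound the number of rounds for adversarially chosen cost functions. Their multi-round results restrict the form of the local computations.
- Dagan and Shamir [8] bound the total communication needed to find a correlated pair of coordinates. In the Gaussian case they assume of order $m^6$ or more samples per node.

We prove a trade-off between rounds, message length and accuracy for i.i.d. data and unrestricted local computation. It is tight up to subpolynomial factors, under the conditions stated in the abstract. Each round can divide the error of a single node by about $Q$ and no more, until the centralized level is reached. When $Nl\le m$, a message as long as that of DiHaT is essentially no more useful than a message of $m$ numbers.

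Section II defines the model, Section III gives the algorithm, and Section IV states the results. The appendices contain the proofs.

*Notation:* $H_s$ keeps the $s$ largest entries of a vector in magnitude. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. $\mathrm{TV}$ denotes half the total variation norm of a difference of measures. We put $n=Nl$ and $\Lambda=\max\{\Lambda_0,\ln(Nlm)\}$, where $\Lambda_0$ is a sufficiently large absolute constant. The constants $c,C>0$ may change from line to line.

## II. Problem Formulation

As in [1], node $k\in\{1,\dots,N\}$ holds a block $X_k=(\boldsymbol A_k,\boldsymbol y_k)$ with

$$\boldsymbol y_k=\boldsymbol A_k\boldsymbol h_*+\boldsymbol\eta_k,\qquad \boldsymbol A_k\in\mathbb R^{l\times m}.$$

**Assumptions 1.**

1. All rows are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol R)$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the rows, and $\sigma$ is known.
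2. $\boldsymbol h_*$ is $s$-sparse and $\|\boldsymbol h_*\|_2\le\sigma Nlm$.
3. $\boldsymbol R$ is unknown, has at most $d$ nonzero entries per row, and satisfies $\|\boldsymbol R-\boldsymbol I\|_\infty\le1/4$. Here $d\ge3$ is a constant.

A lower bound for this class also holds for every larger class.

### A. Averaging protocols

Let $\mathbb G$ be a finite abelian group with at most $2^B$ elements. In round $t=1,\dots,r$, all nodes learn

$$Z_t=\sum_{k=1}^N\phi_{k,t}(X_k,Z_1,\dots,Z_{t-1})\in\mathbb G .$$

The estimate $\hat{\boldsymbol h}$ is a function of $Z_1,\dots,Z_r$. All maps are arbitrary measurable functions and may use shared randomness. Averaging fixed-point vectors is the special case $\mathbb G=\mathbb Z_p^{\,e}$. Thus a round models one consensus computation run to its limit. We define

$$\mathrm{MSD}^*_r=\inf_{\text{protocols}}\ \sup_{\boldsymbol h_*,\boldsymbol R}\ \mathbb E\|\hat{\boldsymbol h}-\boldsymbol h_*\|_2^2,\qquad Q=l+\frac Bm+\frac{nB}{m^2}.$$

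### B. Data averaging in DiHaT

The data averaging of DiHaT converges to $(\overline{\boldsymbol A},\overline{\boldsymbol y})=N^{-1}\sum_kX_k$. After quantization, this is one round with $B=O(lm\Lambda)$. Under Assumptions 1, $\sqrt N(\overline{\boldsymbol A},\overline{\boldsymbol y})$ has the same law as $X_1$. The signal shrinks exactly as fast as the noise, so this particular average is worth only one node.

## III. A Greedy Averaging Algorithm

The algorithm applies hard thresholding to a preconditioned version of the signal proxy of [1]. Debiasing and preconditioning in this way follow [3]–[5].

Each node divides its rows into $r+2$ disjoint groups of size $l'=\lfloor l/(r+2)\rfloor$. For group $p$, let

$$\boldsymbol g_{k,p}(\boldsymbol w)=\boldsymbol A_{k,p}^T(\boldsymbol y_{k,p}-\boldsymbol A_{k,p}\boldsymbol w)/l'.$$

**Table I. The greedy averaging algorithm**

| Step | Where | Operation |
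|---|---|---|
| 1 | Node $k$ | Apply $H_d$ to each row of $\boldsymbol A_k^T\boldsymbol A_k/l$, giving $\hat{\boldsymbol R}_k$. |
| 2 | Node $k$ | Run $C\Lambda$ iterations of hard thresholding pursuit [9] on group $r+1$, scaled by $1/\sqrt{l'}$, giving $\boldsymbol w_k'$. |
| 3 | Node $k$ | Set $\boldsymbol w_k=H_s(\boldsymbol w_k'+\hat{\boldsymbol R}_k^{-1}\boldsymbol g_{k,r+2}(\boldsymbol w_k'))$. |
| 4 | Round 1 | Average the $\boldsymbol w_k$ to get $\boldsymbol h_0$, and the $\boldsymbol g_{k,1}(\boldsymbol w_k)$ to get $\overline{\boldsymbol g}_1$. Sum a covariance summary to get $\hat{\boldsymbol R}$. |
| 5 | Round $t\ge2$ | Average the $\boldsymbol g_{k,t}(\boldsymbol h_{t-1})$ to get $\overline{\boldsymbol g}_t$. |
| 6 | After round $t$ | Set $\boldsymbol h_t=H_s(\boldsymbol h_{t-1}+\hat{\boldsymbol R}^{-1}\overline{\boldsymbol g}_t)$. |

The output is the projection of $\boldsymbol h_r$ onto the ball of radius $\sigma Nlm$. There are three covariance summaries, one for each term of $Q$:

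- **(a)** Node 1 sends $\hat{\boldsymbol R}_1$ and the other nodes send zero.
- **(b)** A total of $\min\{n,\lfloor cB/(m\Lambda)\rfloor\}$ input rows are written into separate slots, and their sample covariance is formed.
- **(c)** Every node sends a count sketch [10] of $\boldsymbol A_k^T\boldsymbol A_k/n$, with $C\Lambda$ repetitions of $\lfloor cB/\Lambda^2\rfloor$ buckets.

In (b) and (c), $H_d$ is then applied to each row of the resulting estimate. The algorithm uses the summary with the smallest error bound in Appendix A.

## IV. Performance Analysis

### A. Achievable accuracy

**Theorem 1.** *Let Assumptions 1 hold. There is a constant $C$, depending only on $r$ and $d$, such that if $l\ge Cs\Lambda$ and $B\ge Cm\Lambda^2$, the algorithm of Table I is an $r$-round averaging protocol with*

$$\mathbb E\|\hat{\boldsymbol h}-\boldsymbol h_*\|_2^2\le C\,\frac{\sigma^2s\Lambda}{l}\left[\frac1N+\Big(\frac{\Lambda^3}{Q}\Big)^r\right].$$

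See Appendix A.

### B. The lower bound

The following is the main result.

**Theorem 2.** *Let Assumptions 1 hold, with $r\ge1$ and $r+1\le s\le m/2$. There are absolute constants $c,C$ such that, for all $N$, $l$ and $B$,*

$$\mathrm{MSD}_r^*\ge c\,\frac{\sigma^2s}{l}\left[\frac1N+\frac1{(\Gamma Q)^r}\right],\qquad\Gamma=\exp(C\sqrt\Lambda\ln\Lambda).$$

*The bound still holds if the block of one node is given to all nodes and to the estimator in advance.*

See Appendices B–D. The last sentence of the theorem covers methods in which a master node uses its own data between rounds. Since $\Gamma=(Nlm)^{o(1)}$, the two theorems give the rate stated in the abstract. Substituting $Q=l^{1+o(1)}$ gives the next statement.

**Corollary 1.** *Fix $r\ge1$ and $a>0$, and let Assumptions 1 hold. Let $l\to\infty$ with*

$$N=l^{a+o(1)},\quad Nl\le m\le l^{O(1)},\quad r+1\le s\le l/\Lambda^2,\quad m\Lambda^3\le B\le ml^{1+o(1)}.$$

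*Then*

$$\mathrm{MSD}_r^*=\sigma^2s\;l^{-1-\min\{a,r\}+o(1)}.$$

*Hence the centralized level $\sigma^2s/(Nl)$ is attained within a factor $l^{o(1)}$ if and only if $r\ge a$.*

**Remark 1 (the message sizes of [1]).** In the regime of Corollary 1, no replacement for the averaged data of DiHaT of the same size improves on one node by more than $l^{1+o(1)}$, however large $a$ is. More generally, when $N$ is polynomially larger than $l$, reaching the centralized level in one round requires $B$ of order $\min\{Nm,m^2/l\}$, up to subpolynomial factors.

**Remark 2 (summation causes the loss).** Suppose a fusion center sees each message separately. Let each node append one input row to its message in Step 4. The center then has $N$ rows from which to estimate $\boldsymbol R$, and can use (a) if $N<l$. Appendix A gives error $O(\sigma^2s\Lambda^2/(Nl))$ in one round, with $O(m\Lambda)$ bits per node. So Theorem 2 cannot extend to arbitrary message passing. It also makes no claim about schemes that exploit the partial averages seen before consensus.

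**Remark 3 (method and credit).** The hard instance is a chain of weakly correlated inputs at hidden positions. Only the first is correlated with the output, and each round can expose only one further position. This is a statistical form of pointer chasing [11]. Perturbing the covariance and the regression vector together is familiar from lower bounds for confidence intervals [12]. Hidden correlated pairs are the subject of [8].

We write the law of a node as a mixture with a component that ignores the hidden positions, as in the privacy blanket argument [13]. The main new step handles data reuse. One random set of such nodes certifies that partial sums are uninformative, and a second set is subdivided until its partial sums are uninformative too.

## V. Conclusions

For row-sparse, nearly white Gaussian inputs and a fixed number $r<s$ of rounds, we have found the accuracy attainable by network-wide averaging, up to subpolynomial factors and under the conditions of Theorems 1 and 2. A greedy iteration with a fixed preconditioner attains it. We do not know whether $\Gamma$ can be replaced by a power of $\Lambda$. For dense covariance matrices the lower bound remains valid, but we have not determined the sharp rate.

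## Appendix A: Proof of Theorem 1

Constants in this appendix may depend on $r$ and $d$. Take $\sigma=1$.

*Thresholding.* If $\boldsymbol h$ is $s$-sparse and $\|\boldsymbol z-\boldsymbol h\|_\infty\le e$, then $H_s(\boldsymbol z)-\boldsymbol h$ is $2s$-sparse with entries at most $2e$ in magnitude. Indeed, if an index $i$ of the support is discarded, then some $j$ outside the support is kept. Hence $|h_i|\le|z_j|+e\le2e$.

*One correction.* Suppose $\|\hat{\boldsymbol R}-\boldsymbol R\|_\infty\le\chi\le1/4$ and $\boldsymbol g=\boldsymbol R(\boldsymbol h_*-\boldsymbol w)+\boldsymbol e$. Then $\|\hat{\boldsymbol R}^{-1}\|_\infty\le2$ and

$$\boldsymbol w+\hat{\boldsymbol R}^{-1}\boldsymbol g-\boldsymbol h_*=\hat{\boldsymbol R}^{-1}\big[(\hat{\boldsymbol R}-\boldsymbol R)(\boldsymbol w-\boldsymbol h_*)+\boldsymbol e\big].$$

Therefore

$$\|H_s(\boldsymbol w+\hat{\boldsymbol R}^{-1}\boldsymbol g)-\boldsymbol h_*\|_\infty\le4\chi\|\boldsymbol w-\boldsymbol h_*\|_\infty+4\|\boldsymbol e\|_\infty.\tag{1}$$

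With large enough constants, the estimates below hold simultaneously with probability at least $1-e^{-6\Lambda}$.

*Covariance.* By Bernstein's inequality, the sample covariance of $p\ge C\Lambda$ rows has entrywise error at most $C\sqrt{\Lambda/p}$. Row-wise thresholding turns an entrywise error $e$ into $\chi\le4de$.

A count sketch with $w$ buckets and $C\Lambda$ repetitions is linear. It estimates every entry within $C/\sqrt w$ times the $\ell_2$ norm left after deleting the $cw$ largest entries [10]. For the pooled sample covariance and $cw\ge dm$, that norm is at most $Cm\sqrt{\Lambda/n}$.

The three summaries thus give $\chi^2$ at most a constant times

$$\frac\Lambda l,\qquad\frac\Lambda n+\frac{\Lambda^2m}B,\qquad\frac\Lambda n+\frac{\Lambda^3m^2}{nB},$$

respectively. The best of them has $\chi\le1/4$ and $\chi^2\le C(\Lambda/n+\Lambda^3/Q)$.

*Gradients.* Every gradient is evaluated at a point independent of the group that is used. Suppose these points are within $\ell_2$ distance $C$ of $\boldsymbol h_*$. Then Bernstein's inequality gives $\|\boldsymbol e\|_\infty\le C\sqrt{\Lambda/l}$ at one node, and $\|\boldsymbol e\|_\infty\le C\sqrt{\Lambda/n}$ after averaging. In round 1 the conditional mean of $\overline{\boldsymbol g}_1$ is $\boldsymbol R(\boldsymbol h_*-\boldsymbol h_0)$, by linearity.

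*Iteration.* The eigenvalues of $\boldsymbol R$ lie in $[3/4,5/4]$ and $l'\ge Cs\Lambda$. So the scaled matrix in Step 2 has restricted isometry constant $\delta_{3s}\le1/2$, and the scaled noise has norm at most 2. For $\delta_{3s}<1/\sqrt3$, hard thresholding pursuit converges geometrically to within a constant multiple of the noise norm [9, Thm. 3.8]. Hence $\|\boldsymbol w'_k-\boldsymbol h_*\|_2\le C$.

By (1), all the $\boldsymbol w_k$, and so $\boldsymbol h_0$, have $\ell_\infty$ error at most $C\sqrt{\Lambda/l}$. Induction with (1) gives

$$\|\boldsymbol h_t-\boldsymbol h_*\|_\infty\le C(4\chi)^t\sqrt{\Lambda/l}+C\sqrt{\Lambda/n}.$$

The $\boldsymbol w_k$ and the $\boldsymbol h_t$ with $t\ge1$ are $s$-sparse, so their $\ell_2$ errors stay bounded, as the gradient estimate requires. Squaring at $t=r$, multiplying by $2s$, and using $\Lambda/n\le1/N$ gives the stated bound. The failure event adds at most $4e^{2\Lambda}e^{-6\Lambda}\le1/n$.

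*Bits.* Clip each transmitted number at $e^{C\Lambda}$, round it to a multiple of $e^{-C\Lambda}$, and add modulo an integer large enough to avoid overflow. This takes $O(\Lambda)$ bits per number and does not affect the bounds. ∎

## Appendix B: Proof of Theorem 2

Take $\sigma=1$. We bound Bayes risks, so the protocol may be taken deterministic. We use the following two-point bound. If a coordinate equals $\pm e$ with equal probability, its mean-square error is at least $e^2(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the distance between the two laws of the observations.

First let $\boldsymbol R=\boldsymbol I$, and give $s$ fixed coordinates the values $\pm1/(2\sqrt n)$ with independent signs. Flipping one sign changes the law of all the data by Kullback–Leibler divergence $1/2$, so $\mathrm{TV}\le1/2$. Thus $\mathrm{MSD}^*_r\ge s/(16n)$. If $r>\Lambda$, then $(\Gamma Q)^{-r}\le1/N$ and we are done. Assume from now on that $r\le\Lambda$.

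### 1) The hard family

Let $0<\varepsilon\le\alpha\le1/8$ be chosen below. Take $r+1$ disjoint layers of $\lfloor m/(r+1)\rfloor$ coordinates. Draw $q=\lfloor s/(r+1)\rfloor$ disjoint chains uniformly at random, each with one coordinate $i_0,\dots,i_r$ in each layer.

On a chain, the input covariance is the tridiagonal matrix $\boldsymbol S$ with unit diagonal and off-diagonal entries

$$\theta_1=\dots=\theta_{r-1}=\varepsilon,\qquad\theta_r=\pm\varepsilon.$$

Each chain has an independent uniform sign. Different chains are independent, and all remaining inputs are independent standard Gaussians. On each chain, $\boldsymbol h_*=\alpha\boldsymbol S^{-1}\boldsymbol e_0$, where $\boldsymbol e_0$ is the first unit vector. Elsewhere $\boldsymbol h_*$ is zero.

Assumptions 1 hold. By the cofactor formula and $0<\det\boldsymbol S\le1$,

$$h_{*,i_r}=\frac{(-1)^r\alpha\,\theta_1\cdots\theta_r}{\det\boldsymbol S},\qquad|h_{*,i_r}|\ge\alpha\varepsilon^r.\tag{2}$$

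Flipping the sign of the chain flips the sign of this coordinate.

Fix all chains but one, including their signs. The indices $i_0,\dots,i_r$ of the remaining chain are independent, and each is uniform over $M\ge m/(4r)$ candidates.

Subtract the contribution of the fixed chains from an output and divide by $(1+\alpha^2(\boldsymbol S^{-1})_{00})^{1/2}$. Call the result $u$. This change of variables depends neither on the indices of the remaining chain nor on its sign. Writing $a_i$ for the inputs, the vector $(u,a_{i_0},\dots,a_{i_r})$ is Gaussian with unit variances. Its covariance is tridiagonal with off-diagonal entries $\theta_0,\theta_1,\dots,\theta_r$, where $0<\theta_0\le\alpha$.

For $-1\le t\le r$, let $P^t$ be the law of a block after $a_{i_{t+1}},\dots,a_{i_r}$ are replaced, in every row, by independent standard Gaussians. Thus $P^r$ is the true law. The law $P^t$ depends only on the indices $i_0,\dots,i_t$, and $P^{r-1}$ does not depend on the sign.

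### 2) Two lemmas

Put $\beta=e^{-10\Lambda}$.

**Lemma 1.** *There are absolute constants $C_1,C_2$ with the following property. Suppose $\gamma:=C_1\alpha\sqrt{l\Lambda^3}\le1/10$. Fix $1\le t\le r$ and $i_0,\dots,i_{t-2}$, and write $(i,j)=(i_{t-1},i_t)$. Then there are a block law $P_\circ$, not depending on $(i,j)$, and functions $L_i,g_{ij}$ such that:*

*(a) $\mathbb E_\circ L_i=1$, $\mathbb E_\circ g_{ij}=0$, $|L_i-1|\le\gamma$ and $|g_{ij}|\le\gamma$.*

*(b) The laws $P_\circ$, $L_iP_\circ$ and $(L_i+g_{ij})P_\circ$ are within $\mathrm{TV}$ distance $\beta$ of $P^{t-2}$, $P^{t-1}$ and $P^t$, respectively.*

*(c) Take at most $N$ independent blocks $X_k\sim P_\circ$, weights $\kappa_k\in[0,3/2]$, and any function $\zeta$ of these blocks with at most $2^{rB}$ values. Then*

$$\frac1{M^2}\sum_{i,j}\mathbb E\Big|\mathbb E\Big[\sum_k\kappa_kg_{ij}(X_k)\,\Big|\,\zeta\Big]\Big|\le\delta:=C_2\,\varepsilon(r\Lambda)^{3/2}\sqrt Q+N\beta.$$

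We now fix the parameters:

$$K=\lceil e^{\sqrt\Lambda}\rceil,\quad D=\lceil\sqrt\Lambda\rceil,\quad b=\lceil100\Lambda\rceil,\quad\tau=\frac1{100\,rKb^D},\quad\gamma=\frac{2\tau}{3b}.$$

This value of $\gamma$ determines $\alpha$. Set

$$\varepsilon=\min\Big\{\alpha,\ \frac{\tau}{200\,rDKC_2(r\Lambda)^{3/2}\sqrt Q}\Big\}.$$

Since $\Lambda_0$ is large, $N\le K^D\le e^{2\Lambda}$ and $DK/\tau\le e^\Lambda$. Since $r\le\Lambda$ and $Q\ge l$, we also have

$$\alpha^2\ge\frac1{\Gamma_1l},\qquad\varepsilon^2\ge\frac1{\Gamma_1Q},\qquad\Gamma_1=\exp(C\sqrt\Lambda\ln\Lambda).\tag{3}$$

The next lemma says that $t$ rounds cannot detect the $t$-th link. The weights and the revealed blocks are there to make the induction work.

**Lemma 2.** *Let $1\le t\le r$. Fix a deterministic $t$-round protocol and weights $\kappa_k\in[0,3/2]$, none depending on $i_0,\dots,i_r$. Put $\mathcal U=\{k:\kappa_k=0\}$. Consider the laws of $(Z_1,\dots,Z_t,X_{\mathcal U})$ under*

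$$\bigotimes_k\big(P^{t-1}+\kappa_k(P^t-P^{t-1})\big)\qquad\text{and}\qquad\bigotimes_kP^{t-1}.$$

*Their $\mathrm{TV}$ distance, averaged over the indices, is at most $t/(25r)$. If some $\kappa_k>1$, the first law is understood as a signed measure.*

### 3) Completion of the proof

Suppose the block of node 1 is public. By Lemma 1(a,b),

$$\mathrm{TV}(P^r,P^{-1})\le(r+1)(\gamma+2\beta)\le1/100.$$

At this cost, replace the public block by a draw from $P^{-1}$. Conditioning on that draw leaves a deterministic protocol that does not depend on the hidden indices or sign, and in which node 1 ignores its data.

Apply Lemma 2 with $t=r$ and all $\kappa_k=1$. For either sign, the law of the observations is on average within $1/100+1/25$ of a law that does not depend on the sign. The average distance between the two signs is therefore at most $1/10$.

By (2) and the two-point bound, each chain contributes at least $\alpha^2\varepsilon^{2r}/4$ to the Bayes risk. There are $q\ge s/(4r)$ chains. With (3),

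$$\mathrm{MSD}_r^*\ge\frac{s}{16\,r\,l\,\Gamma_1^{r+1}Q^r}\ge\frac{s}{l(\Gamma Q)^r}$$

for a suitable constant in $\Gamma$. Together with the bound $s/(16n)$, this proves the theorem. ∎

## Appendix C: Proof of Lemma 1

### 1) Bounded likelihood ratios

In one row, write $x_i$ for the candidate inputs of layer $t-1$, $v_j$ for those of layer $t$, and $w$ for everything else, including $u$. The law of $w$ is the same under $P^{t-2}$, $P^{t-1}$ and $P^t$.

Under $P^t$, all the $v$'s and all the $x$'s other than $x_i$ are independent standard Gaussians, independent of $w$. Given these variables and $w$,

$$x_i\sim\mathcal N(\rho z+\theta v_j,\ 1-\rho^2-\theta^2),\qquad\theta=\theta_t.$$

Here $z=z(w)$ is standard Gaussian and $\rho z=\mathbb E[x_i\mid w]$. The tridiagonal covariance has eigenvalues at least $1/2$, so $\rho^2\le2\theta_{t-1}^2$. Hence $|\rho|,|\theta|\le2\alpha$.

Let $T=6\sqrt\Lambda$, and let $\nu$ be the standard Gaussian conditioned on $[-T,T]$. Define $P_\circ$ as $P^{t-2}$ conditioned on $z$, all $x$'s and all $v$'s lying in $[-T,T]$ in every row. Under $P_\circ$ the rows are independent, and the $x$'s and $v$'s are i.i.d. with law $\nu$, independent of $w$. Put

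$$\psi(x,z,v)=\frac{e^{J(x,z,v)}}{\int e^{J(x',z,v)}d\nu(x')},\qquad J(x,z,v)=\frac{(\rho z+\theta v)x-(\rho^2+\theta^2)x^2/2}{1-\rho^2-\theta^2},$$

and $\bar\psi(x,z)=\int\psi(x,z,v)\,d\nu(v)$.

Set $\vartheta=24\alpha T^2$, and choose $C_1$ so that $\gamma=40\vartheta\sqrt{l\Lambda}$. Then $\vartheta\sqrt{l\Lambda}\le1/400$. On $[-T,T]^3$ we have $|J|\le6\alpha T^2$ and $|\partial_v\ln\psi|\le3\varepsilon T$. Consequently

$$|\psi-1|\le\vartheta,\qquad|\bar\psi-1|\le\vartheta,\qquad|\partial_v\psi|\le6\varepsilon T.\tag{4}$$

As functions of $x\sim\nu$, both $\psi$ and $\bar\psi$ have mean 1, and $\partial_v\psi$ has mean 0.

Indexing the rows of a block by $p$, define

$$\Pi_{ij}=\prod_{p=1}^l\psi(x_{ip},z_p,v_{jp}),\qquad\bar\Pi_i=\prod_{p=1}^l\bar\psi(x_{ip},z_p).$$

The law $\Pi_{ij}P_\circ$ arises from $P^t$ by conditioning each variable on its range as it is generated, with $x_i$ generated last. It therefore dominates $P^t$ on the truncated region. Each truncated variable is marginally standard under $P^t$, so

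$$\mathrm{TV}(\Pi_{ij}P_\circ,P^t)\le l(2M+1)e^{-T^2/2}\le e^{-16\Lambda}.$$

The same bound holds for $\mathrm{TV}(P_\circ,P^{t-2})$. Redrawing column $j$ from $\nu$ turns $\Pi_{ij}P_\circ$ into $\bar\Pi_iP_\circ$, while redrawing it from the Gaussian turns $P^t$ into $P^{t-1}$. So $\mathrm{TV}(\bar\Pi_iP_\circ,P^{t-1})\le2e^{-16\Lambda}$.

Let $\Pi$ be any product of at most $l$ independent factors $1+\xi_p$ with $\mathbb E\xi_p=0$ and $|\xi_p|\le\vartheta$. Hoeffding's lemma gives

$$\mathbb E\,\Pi^{a}\le\exp(a^2l\vartheta^2/2)\qquad(a>0).\tag{5}$$

Also $|\ln\Pi-\sum_p\xi_p|\le l\vartheta^2$. By Hoeffding's inequality, the event $E=\{|\Pi-1|\le\gamma/4\}$ fails with probability at most $2e^{-24\Lambda}$.

Define $\Pi^\flat=1+(\Pi-1)\mathbf 1_E-\mathbb E[(\Pi-1)\mathbf 1_E]$. It has mean 1 and satisfies $|\Pi^\flat-1|\le\gamma/2$. By Cauchy–Schwarz and (5), $\mathbb E|\Pi^\flat-\Pi|\le e^{-11\Lambda}$. Now set

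$$L_i=\bar\Pi_i^\flat,\qquad g_{ij}=\Pi_{ij}^\flat-\bar\Pi_i^\flat.$$

This proves (a) and (b).

### 2) The information bound

Replacing $g_{ij}$ by $\Pi_{ij}-\bar\Pi_i$ changes the left side of (c) by at most $N\beta$. Let

$$W_{ij}=\sum_k\kappa_k(\Pi_{ij}-\bar\Pi_i)(X_k).$$

We must bound $\sum_{i,j}\mathbb E[\epsilon_{ij}W_{ij}]$, where $\epsilon_{ij}=\operatorname{sign}\mathbb E[W_{ij}\mid\zeta]$.

Index the rows of all blocks by $c=(k,p)$. For $o\in[-T,T]$, put $\xi_{jc}=\mathbf 1\{v_{jc}>o\}-\nu((o,T])$ and

$$\Psi^j_{ic}=\kappa_k\,\partial_v\psi(x_{ic},z_c,o)\prod_{p'<p}\psi(x_{ikp'},z_{kp'},v_{jkp'})\prod_{p'>p}\bar\psi(x_{ikp'},z_{kp'}).$$

Telescope the difference of products, and write $\psi-\bar\psi$ as an integral of $\partial_v\psi$. This gives

$$W_{ij}=\int_{-T}^T\sum_c\Psi^j_{ic}\,\xi_{jc}\;do.\tag{6}$$

Fix $o$ and order the triples $(j,k,p)$ lexicographically. Let $\mathcal F_{jc}$ be generated by all $w$'s, all $x$'s, and the $v$'s that precede $(j,c)$. Then $\Psi^j_{ic}$ is $\mathcal F_{jc}$-measurable, and $v_{jc}$ is independent of $\mathcal F_{jc}$.

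Put $e_{jc}=\mathbb E[\xi_{jc}\mid\mathcal F_{jc},\zeta]$. Pinsker's inequality and the chain rule for mutual information give

$$\sum_{j,c}\mathbb E\,e_{jc}^2\le\tfrac12\sum_{j,c}I(v_{jc};\zeta\mid\mathcal F_{jc})\le rB.$$

Write $\boldsymbol\Psi^j$ for the matrix $(\Psi^j_{ic})_{i,c}$ and $\boldsymbol e_j=(e_{jc})_c$. By conditioning and Cauchy–Schwarz,

$$\sum_{i,j,c}\mathbb E[\epsilon_{ij}\Psi^j_{ic}\xi_{jc}]\le\sqrt M\sum_j\mathbb E\big[\|\boldsymbol\Psi^j\|\,\|\boldsymbol e_j\|_2\big]\le M\sqrt{rB\,\max_j\mathbb E\|\boldsymbol\Psi^j\|^2}.\tag{7}$$

To bound the norm, condition on all $w$'s and $v$'s. The rows $\boldsymbol\Psi_i$ of $\boldsymbol\Psi^j$ are then independent. Put $\eta=9\varepsilon T$.

Within a row, entries from different nodes are independent and centered. For distinct entries $c,c'$ of the same node, (4) and independence over $p$ give

$$\mathbb E\Psi_{ic}^2\le\eta^2(1+\vartheta^2)^l,\qquad|\mathbb E\Psi_{ic}\Psi_{ic'}|\le\eta^2\vartheta^2(1+\vartheta^2)^l.$$

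In the second bound, each of the two centered factors is paired with a factor within $\vartheta$ of 1. Taking absolute row sums yields $\|\mathbb E\boldsymbol\Psi_i\boldsymbol\Psi_i^T\|\le2\eta^2$. By (5) with $a=2\Lambda$ and Minkowski's inequality,

$$\mathbb E\max_i\|\boldsymbol\Psi_i\|_2^2\le M^{1/\Lambda}\,n\eta^2e^{2\Lambda l\vartheta^2}\le3n\eta^2.$$

For independent positive semidefinite matrices $\boldsymbol Y_i$ of order at most $n$, Tropp [14, Thm. 5.1] gives

$$\mathbb E\Big\|\sum_i\boldsymbol Y_i\Big\|\le2\Big\|\sum_i\mathbb E\boldsymbol Y_i\Big\|+C(1+\ln n)\,\mathbb E\max_i\|\boldsymbol Y_i\|.$$

With $\boldsymbol Y_i=\boldsymbol\Psi_i\boldsymbol\Psi_i^T$, we obtain $\mathbb E\|\boldsymbol\Psi^j\|^2\le C\eta^2(M+n\Lambda)$.

Insert this in (7), integrate over $o$ as in (6), and divide by $M^2$. Since $m/(4r)\le M\le m$, the result is at most

$$C\varepsilon T^2\,\frac{\sqrt{rB(M+n\Lambda)}}{M}\le C_2\,\varepsilon(r\Lambda)^{3/2}\sqrt Q.$$

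This proves (c). ∎

## Appendix D: Proof of Lemma 2

We use induction on $t$. Fix the indices for now, and take $P_\circ$, $L=L_i$ and $g=g_{ij}$ from Lemma 1.

For $\lambda\in[0,1]$, give node $k$ the law $(L+\lambda\kappa_kg)P_\circ$. At $\lambda=0$ and $\lambda=1$, these are within $2\beta$ of the node laws in the statement. The product measures therefore differ from those in the statement by $O(N\beta)$, also in the signed case.

### 1) Types and cells

The density $L+\lambda\kappa_kg$ is at least $2/3$. So we may generate each node outside $\mathcal U$ by first drawing a uniform *type* in $\{0,1,2\}$:

- types 0 and 1 draw their block from $P_\circ$;
- type 2 draws its block from $(3L+3\lambda\kappa_kg-2)P_\circ$.

Let $\mathcal T_0$ and $\mathcal T_1$ be the nodes of types 0 and 1. Give each node an independent uniform label in $\{1,\dots,K\}^D$. Prefixes of length $\ell$ divide each of $\mathcal T_0$ and $\mathcal T_1$ into $K^\ell$ possibly empty *cells*. This defines two $K$-ary trees of depth $D$. The protocol sees neither types nor labels. Write $\mathbb P_\lambda$ for the joint law.

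For a set $\mathcal C$ of nodes and a possible transcript $\boldsymbol z$, define

$$\zeta_{\mathcal C}(\boldsymbol z,X_{\mathcal C})=\Big(\sum_{k\in\mathcal C}\phi_{k,p}(X_k,z_1,\dots,z_{p-1})\Big)_{p\le t},\qquad W(\mathcal C)=\sum_{k\in\mathcal C}\kappa_kg(X_k).$$

Let $f(\mathcal C,\boldsymbol z,\zeta)$ be the conditional mean of $W(\mathcal C)$ given $\zeta_{\mathcal C}(\boldsymbol z,X_{\mathcal C})=\zeta$, for i.i.d. blocks from $P_\circ$. Set it to zero if that event has probability zero. With $\boldsymbol Z$ the actual transcript, put

$$\zeta_{\mathcal C}=\zeta_{\mathcal C}(\boldsymbol Z,X_{\mathcal C}),\qquad F(\mathcal C)=f(\mathcal C,\boldsymbol Z,\zeta_{\mathcal C}).$$

Note that $F(\mathcal C)$ depends only on $\mathcal C$, $X_{\mathcal C}$ and $Z_1,\dots,Z_{t-1}$. Also $|F(\mathcal C)|\le\frac32\gamma|\mathcal C|$.

Fix the blocks outside a cell $\mathcal C$. A value $\zeta$ of $\zeta_{\mathcal C}$ then determines a transcript $\boldsymbol z$, round by round. By induction on the rounds, the event $\{\zeta_{\mathcal C}=\zeta\}$ equals $\{\zeta_{\mathcal C}(\boldsymbol z,X_{\mathcal C})=\zeta\}$. The blocks of a cell are i.i.d. from $P_\circ$. Hence, for every $\lambda$,

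$$\mathbb E_\lambda\big[W(\mathcal C)\mid\text{types, labels},\,X_{\mathcal C^c},\,\zeta_{\mathcal C}\big]=F(\mathcal C).\tag{8}$$

Call a cell *heavy* if $|F(\mathcal C)|>\tau$. Define two events:

- $\mathcal G$: for each $\ell=1,\dots,D$, at most $K^{\ell-1}$ of the level-$\ell$ cells of $\mathcal T_0$ are heavy.
- $\mathcal I$: some cell of $\mathcal T_1$ has more than $b$ heavy children, or some level-$D$ cell of $\mathcal T_1$ has more than $b$ nodes.

### 2) The first tree certifies the second

We claim that, for all $\lambda$,

$$\mathbb P_\lambda(\mathcal G\cap\mathcal I)\le\beta.\tag{9}$$

Condition on all blocks and on the set $\mathcal T_0\cup\mathcal T_1$. The types and labels within this set are still i.i.d. uniform, and heaviness is now a fixed property of a set of nodes. So the $2K^\ell$ cells of level $\ell$ are exchangeable. Given that $h$ of them are heavy, their positions form a uniformly random $h$-subset.

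Fix a parent at level $\ell-1$ in the tree of $\mathcal T_1$. It can have more than $b$ heavy children only if $h>b$. There are then two cases.

- If $h\ge4K^{\ell-1}$, then $\mathcal G$ requires that at most $h/4$ heavy cells belong to $\mathcal T_0$. By Hoeffding's inequality for sampling without replacement [15], this has probability at most $e^{-h/8}\le e^{-b/8}$.
- If $h<4K^{\ell-1}$, the parent has at least $b$ heavy children with probability at most $\binom Kb(2/K)^b\le2^b/b!\le e^{-b/8}$.

Since $K^D\ge N$, a given level-$D$ cell has at least $b$ nodes with probability at most $1/b!$. A union bound gives $2K^De^{-b/8}\le\beta$, which proves (9).

### 3) Moving along the path

Let $\mathcal E$ be any event determined by $(\boldsymbol Z,X_{\mathcal U})$, and put $H=\mathbf 1_{\mathcal E\cap\mathcal G}$. This function does not depend on $\lambda$ and does not distinguish type 1 from type 2.

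For $k\notin\mathcal U$, the measure of the block on the event "type is not 0" is $(L+\lambda\kappa_kg-\frac13)P_\circ$. Its derivative in $\lambda$ is $\kappa_kgP_\circ$. This equals $3\kappa_kg$ times the measure of the block on the event "type is 1". The product rule therefore gives

$$\frac d{d\lambda}\mathbb E_\lambda H=3\,\mathbb E_\lambda[H\,W(\mathcal T_1)].$$

Explore the tree of $\mathcal T_1$ from its root. Split every heavy cell, and stop at cells that are not heavy or lie at level $D$. The stopping cells partition $\mathcal T_1$.

The partial sums of an ancestor of $\mathcal C$ are determined by $\zeta_{\mathcal C}$ and the blocks outside $\mathcal C$. So both $H$ and the event that $\mathcal C$ is a stopping cell are determined by the conditioning in (8). Summing over all cells,

$$\mathbb E_\lambda[H\,W(\mathcal T_1)]=\mathbb E_\lambda\Big[H\sum_{\mathcal C\text{ stopping}}F(\mathcal C)\Big].$$

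Outside $\mathcal I$, at most $Kb^{\ell-1}$ cells are reached at level $\ell\ge1$, so there are at most $Kb^D$ stopping cells. Each has $|F|\le\tau$. At level $D$ this holds because $\frac32\gamma b=\tau$. On $\mathcal I$, the sum is at most $N$ in magnitude. Using (9) and integrating over $\lambda$,

$$|\mathbb P_1(\mathcal E\cap\mathcal G)-\mathbb P_0(\mathcal E\cap\mathcal G)|\le3Kb^D\tau+3N\beta.$$

Taking the supremum of $\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)$ over $\mathcal E$, the distance in the lemma is at most

$$\frac3{100r}+\mathbb P_0(\mathcal G^c)+O(N\beta).\tag{10}$$

### 4) The certificate is likely

We now average over the indices. Under $\mathbb P_0$, condition on $\mathcal T_0$ and the labels. Node $k$ then has law $(1+\kappa_k'(L-1))P_\circ$, where

$$\kappa'_k=0\ \text{ on }\mathcal T_0,\qquad\kappa'_k=1\ \text{ on }\mathcal U,\qquad\kappa'_k=\tfrac32\ \text{ otherwise}.$$

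By Lemma 1(b), this law is within $2\beta$ of $P^{t-2}+\kappa'_k(P^{t-1}-P^{t-2})$. The weights $\kappa'_k$ do not depend on the indices. For given indices, $\mathcal G$ is determined by $(Z_1,\dots,Z_{t-1},X_{\mathcal T_0})$.

For $t\ge2$, apply the induction hypothesis to the first $t-1$ rounds with the weights $\kappa'_k$. It shows that giving every node the law $P_\circ$ changes the average probability of $\mathcal G^c$ by at most

$$\frac{t-1}{25r}+O(N\beta).$$

For $t=1$ there is no change at all, since $\mathcal G$ then depends only on $X_{\mathcal T_0}$.

When all blocks have law $P_\circ$, the execution of the protocol does not depend on $(i,j)$. Identity (8) still holds. Given the blocks outside a cell $\mathcal C$, the variable $\zeta_{\mathcal C}$ is a function of $X_{\mathcal C}$ with at most $2^{rB}$ values. By Lemma 1(c), the average of $\mathbb E|F(\mathcal C)|$ over $(i,j)$ is at most $\delta$.

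So each cell is heavy with average probability at most $\delta/\tau$. Markov's inequality at each of the $D$ levels bounds the average probability of $\mathcal G^c$ by

$$\frac{DK\delta}\tau\le\frac1{200r}+e^\Lambda N\beta.$$

Substituting in (10), the average distance is at most

$$\frac{t-1}{25r}+\frac3{100r}+\frac1{200r}+O(e^{-8\Lambda})\le\frac t{25r},$$

because $r\le\Lambda$ and $\Lambda_0$ is large. ∎

## References

[1] S. Chouvardas, G. Mileounis, N. Kalouptsidis and S. Theodoridis, "Greedy sparsity-promoting algorithms for distributed learning," arXiv:1410.3682, 2014.

[2] A. Zaki, P. P. Mitra, L. K. Rasmussen and S. Chatterjee, "Estimate exchange over network is good for distributed hard thresholding pursuit," arXiv:1709.07731, 2017.

[3] J. D. Lee, Y. Sun, Q. Liu and J. E. Taylor, "Communication-efficient sparse regression: a one-shot approach," arXiv:1503.04337, 2015.

[4] J. Wang, M. Kolar, N. Srebro and T. Zhang, "Efficient distributed learning with sparsity," arXiv:1605.07991, 2016.

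[5] M. I. Jordan, J. D. Lee and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[6] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," arXiv:1506.07216, 2015.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[8] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," arXiv:1803.01420, 2018.

[9] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[10] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *Theoret. Comput. Sci.*, vol. 312, 2004.

[11] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

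[12] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *Ann. Statist.*, vol. 45, 2017.

[13] B. Balle, J. Bell, A. Gascón and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[14] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," in *High Dimensional Probability VII*, Birkhäuser, 2016.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
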